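# Intersections of mean and median smoothers with long-memory errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the points at which the kernel mean and kernel median curves meet. The errors are Gaussian with memory parameter $d\in(0,1/2)$ and satisfy a spectral lower bound, and the kernel is smooth and vanishes at its end points. For bandwidths $b$ of the optimal order and $d<1/4$, the count divided by $\sqrt{nb}$ converges to an explicit multiple of the total variation of the trend. For $d>1/4$ its expectation has order $(nb)^{1-2d}$ where the slope is not zero, and nondegenerate turning points add a logarithmic factor. For a constant trend the transition is at $d=1/3$ instead, and the asymptotic expected count is obtained on either side of this value.

## 1 Introduction

Suppose that we observe

$$y_i=g(t_i)+Z_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where $g\in C^3[0,1]$ and $Z_i$ is a stationary Gaussian long-memory process with mean zero and variance one. Beran, Ghosh & Sibbertsen (2000) showed that in this model kernel M-estimators of Hermite rank one share the limit distribution of the kernel mean. Their motivating example displays a mean curve and an approximate median curve fitted to wind speeds, and changes in the distribution are read from the relative position of the two curves. This suggests a question: how often do the curves meet when the error distribution does not change at all?

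For a kernel $K$ and a bandwidth $b=b_n$, put $x_j=(t_j-t)/b$, $K_j=K(x_j)$ and $w_j=K_j/\sum_lK_l$. The two curves are

$$m(t)=\sum_jw_jy_j,\qquad M(t)=\min\Big\{\theta:\sum_jw_j1\{y_j\le\theta\}\ge\tfrac12\Big\}.$$

They are the M-smoothers for $\psi(x)=x$ and $\psi(x)=\operatorname{sgn}x$. For a compact interval $J\subset(0,1)$ of positive length, we study

$$T_n=\#\{t\in J:\ m(t)=M(t)\}.\tag{2}$$

Jumps of $M$ across $m$ are not counted.

One might expect a bounded number of intersections per bandwidth, so that $T_n$ would have order $1/b$. The true order is larger by a power of $nb$. The reason is that $M$ is a step function whose values are observations, and $m$ sweeps through these values. Informally, the intensity of intersections is the speed of $m$ multiplied by the density of $M-m$ at zero. The asymptotic equivalence of the two estimators makes this density large.

Beran (1991) proved the equivalence of M-estimators for a constant location, and Beran, Feng, Ghosh & Sibbertsen (2002) treated local polynomials. The closest earlier result is that of Koul & Surgailis (1997); see also Ho & Hsing (1996). They found the limit distribution of the difference between the sample median and the sample mean, which for symmetric errors changes at $d=1/3$. We use expansions of the same type. Weak convergence does not determine $T_n$, however, and our main task is to prove local limit theorems.

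Rice formulas for Gaussian processes are surveyed by Kratz (2006), and Riedel (1997) applied them to linear kernel estimates. Biermé & Desolneux (2012) used Fourier methods for crossings of shot noise, and Dalmao & Mordecki (2015) considered processes with jumps. We know of no earlier result on the order of $T_n$, even for independent errors.

## 2 Asymptotic results

Write $N=nb$, and let $\varphi_s$ be the normal density with mean zero and variance $s^2$. Define

$$
\begin{aligned}
I_k&=\int x^kK(x)\,dx,\\
V(h)&=C_Z\iint h(x)h(y)|x-y|^{2d-1}\,dx\,dy,\\
\sigma_0^2&=\int K^2(x)\,dx\ \sum_{k\in\mathbb Z}\{\arcsin\gamma(k)-\gamma(k)\}\qquad(d<1/3).
\end{aligned}
$$

Assumptions:

- $\gamma(k)=\operatorname{cov}(Z_i,Z_{i+k})\sim C_Z|k|^{2d-1}$, with $C_Z>0$ and $0<d<1/2$;
- $Z_i$ has a spectral density with $f(\omega)\ge c|\omega|^{-2d}$ on $[-\pi,\pi]$, for some $c>0$;
- $K$ is a symmetric probability density, continuous on $\mathbb R$, positive on $(-1,1)$, zero elsewhere, and of class $C^2$ on $[-1,1]$;
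- $b\to0$ and $N\to\infty$.

These cover fractional Gaussian noise, invertible fractional ARIMA processes, and the Epanechnikov and biweight kernels. They exclude kernels with jumps, such as the truncated normal density.

The optimal bandwidth of Beran, Ghosh & Sibbertsen (2000) is a multiple of $n^{(2d-1)/(5-2d)}$. It therefore satisfies

$$b^2N^{1/2-d}\to\ell\in(0,\infty).\tag{3}$$

Under (3), put

$$a(t)=\tfrac14\ell^2(I_4-I_2^2)g''(t),\qquad \sigma_1^2=\tfrac14\ell^2\,V\big((x^2-I_2)K\big).$$

**Theorem 1** *Let the assumptions above and (3) hold.*

1. *Total variation law: If $d<1/4$, then*
$$\frac{T_n}{\sqrt N}\to\frac1{\sqrt{2\pi}\,\sigma_0}\int_J|g'(t)|\,dt\quad\text{in }L^1.$$

2. *Transition: If $d=1/4$, then, with $s^2(t)=\sigma_0^2+\sigma_1^2g'(t)^4$,*
$$\frac{T_n}{\sqrt N}\to\int_J|g'(t)|\,\varphi_{s(t)}\big(g'(t)^2a(t)\big)\,dt\quad\text{in }L^1.$$

3. *Strong memory: If $d>1/4$ and $g'$ has no zero in $J$, then*
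$$ET_n\sim N^{1-2d}\int_J\frac{\varphi_{\sigma_1}(a(t))}{|g'(t)|}\,dt.$$

4. *Turning points: Let $d>1/4$. If $g'$ has zeros in $J$, and each of them is an interior point with $g''\ne0$, then*
$$ET_n\sim\min\big(2d-\tfrac12,\ \tfrac12-d\big)\,N^{1-2d}\log N\sum_{t\in J:\,g'(t)=0}\frac{\varphi_{\sigma_1}(a(t))}{|g''(t)|}.$$

For $d>1/3$, let $(H',H_1,H_2,H_3)$ be the joint limit in distribution of

$$N^{-1/2-d}\sum_jK'(j/N)Z_j,\qquad N^{k(1/2-d)-1}\sum_jK(j/N)\,\mathrm{He}_k(Z_j),\quad k=1,2,3,$$

where $\mathrm{He}_k$ is the $k$th Hermite polynomial. The limit exists and consists of integrals with respect to Hermite processes. It depends on $\gamma$ only through $d$ and a factor $C_Z^{k/2}$ in the components of order $k$ (Dobrushin & Major 1979, Taqqu 1979, Bai & Taqqu 2013). Put $D=(3H_1H_2-H_3-2H_1^3)/6$.

**Theorem 2** *Let the assumptions above hold and let $g$ be constant. Condition (3) is not required.*

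1. *If $d<1/3$, then*
$$ET_n\sim\frac{|J|\sqrt{V(K')}}{\pi\sigma_0}\,\frac{N^d}{b}.$$
*If also $b=O(n^{-c})$ for some $c>0$, then $T_n/ET_n\to1$ in $L^1$.*

2. *If $d>1/3$, then*
$$ET_n\sim c_*|J|\,\frac{N^{1-2d}}b,\qquad c_*=\frac1{2\pi}\int E\big(|H'|e^{\mathrm iuD}\big)\,du\in(0,\infty).$$

Under (3), $N$ has order $n^{4/(5-2d)}$. Since $J$ is arbitrary, Theorem 1 gives

**Corollary 1** *Under the conditions of Theorem 1, if $g'$ has no zero in $J$, then $ET_n$ has exact order $n^{\min(2,\,4-8d)/(5-2d)}$. The exponent is largest at $d=1/4$, where it equals $4/9$. In the situation of part 4, any fixed neighbourhood of the turning points accounts for a fraction of $ET_n$ that tends to one.*

Thus the role of the slope is reversed at $d=1/4$. Below this value the intensity is proportional to $|g'|$, and above it the intersections accumulate at the peaks and troughs of the trend. In either case, frequent intersections occur without any change in the error distribution.

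In Theorem 1(3), (4) and Theorem 2(2) we obtain only the expectation. The value $d=1/3$ is not covered by Theorem 2.

## 3 Appendix

### Notation and basic estimates

Put $\varepsilon=N^{d-1/2}$, $L=\log N$ and $\kappa=\sqrt{2/\pi}$. Throughout, either $g$ is constant or $b^2\sim\ell\varepsilon$. Bounds are uniform in $t\in J$, and sums run over the window $|x_j|<1$. We ignore the finitely many $t$ with some $|x_j|=1$, which are almost surely not intersections.

A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

By the spectral assumption we can write $Z_j=X_j+\sigma\xi_j$ with $\sigma>0$. Here the $\xi_j$ are independent standard normal variables, and $X$ is an independent stationary Gaussian process with spectral density $f_X\ge f/2$. Its covariances at nonzero lags are $\gamma(k)$.

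For bounded nonrandom $c_j$, let $A_F=N^{-1}\sum c_j\{F(X_j)-EF(X_j)\}$. The covariance matrix of a window has norm $O(N^{2d})$. Gaussian concentration therefore gives, for Lipschitz $F$,

$$P(|A_F|>\varepsilon x)\le2e^{-cx^2}.\tag{4}$$

If $F(X_0)$ is square integrable with Hermite rank at least $k$, then

$$\operatorname{var}A_F=O\Big(N^{-1}\sum_{|l|\le2N}|\gamma(l)|^k\Big).\tag{5}$$

This is $O(\varepsilon^{2k})$, $O(L/N)$ or $O(1/N)$ according as $k(1-2d)$ is below, equal to or above one.

Call $j$ *good* if $|X_j|\le1$. By (4), any prescribed subinterval of $(-1,1)$ contains w.o.p. at least $cN$ points $x_j$ with $j$ good.

Let $\lambda(x)=E\operatorname{sgn}(x+\sigma\xi_0)$ and $r(x)=\lambda(x)-\kappa x$. The function $r$ is odd and its derivatives are bounded. From $E\lambda(X_0+u)=2\Phi(u)-1$ we get $Er'(X_0)=0$ and $Er'''(X_0)=-\kappa$. Hence $r$, $r'$, $r''$ are centred with Hermite ranks 3, 2, 1. Put

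$$\mu_j=g(t_j)+X_j,\qquad\bar\mu(t)=\sum w_j\mu_j,\qquad\bar X=\sum w_jX_j,$$

$$\Lambda(t)=\sum w_j\lambda(\mu_j-\bar\mu)=\sum w_jr(\mu_j-\bar\mu).$$

With $\beta=bg'(t)$, Taylor's formula gives

$$e_j:=\mu_j-\bar\mu-X_j=\beta x_j+\tfrac12b^2g''(t)(x_j^2-I_2)-\bar X+o(\varepsilon),\tag{6}$$

where the remainder is nonrandom. In particular $\max|e_j|=O(\varepsilon^{1/2})$ w.o.p. Also, $\|\bar\mu'(t)-g'(t)\|_p=O(\varepsilon/b)$ for every finite $p$. We shall use the scales

$$\nu=|g'(t)|+\varepsilon/b,\qquad\zeta=\varepsilon(\varepsilon+|\beta|)^2,\qquad B(t)=\frac{\nu}{\max(N^{-1/2},\zeta)}.$$

Finally, let $y$ be normal with mean $\mu$ and variance $\sigma^2$, and let $|\theta_1-\mu|,|\theta_2-\mu|\le2$. For $G(y)=uy+v_1\operatorname{sgn}(y-\theta_1)+v_2\operatorname{sgn}(y-\theta_2)$ we have

$$|Ee^{\mathrm iG(y)}|\le\exp\{-c[\min(u^2,1)+\sin^2(v_1+v_2)]\}.\tag{7}$$

Indeed, $1-|Ee^{\mathrm iG}|^2=2E\sin^2\{(G(y)-G(y^*))/2\}$ for an independent copy $y^*$. Pairs with $y,y^*\in\mu+(2,3)$ give the lower bound $c\min(u^2,1)$. Pairs with $y\in\mu+(2,3)$ and $y^*\in\mu-(2,3)$ give $c\sin^2(v_1+v_2)-C\min(u^2,1)$. A convex combination yields (7). Integration by parts shows that the left side of (7) is also at most $C/|u|$.

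### The distribution of $\Lambda$ near zero

The first lemma is a variant of van der Corput's lemma (Stein 1993, Chapter VIII).

**Lemma 1** *Let $\Psi\in C^3[-L,L]$ be real with $0<\rho\le|\Psi'''|\le2\rho$, and put $Q=\rho+|\Psi'(0)|$. Then $|\int_{-L}^Le^{\mathrm i\Psi}\varphi_1|\le CQ^{-1/3}$, where $C$ is an absolute constant.*

**Proof:** For $R\le L$, let $l$ be the measure of $\{|z|\le R:|\Psi'(z)|\le Q^{1/3}\}$. If $l>0$, this set contains three points at mutual distances at least $l/2$. The second divided difference of $\Psi'$ at these points gives $\rho\le CQ^{1/3}/l^2$. Linear extrapolation from two of them gives

$$|\Psi'(0)|\le Q^{1/3}(1+4R/l)+\rho R^2\le CR^2Q^{1/3}/l^2.$$

Hence $l\le C(1+R)Q^{-1/3}$.

The rest of $[-R,R]$ consists of at most four intervals on which $\Psi'$ is monotone. By integration by parts, each contributes $O(Q^{-1/3})$ to $\int_{-R}^Re^{\mathrm i\Psi}$. Now use $\varphi_1(z)=\int_0^\infty1\{|z|\le R\}R\varphi_1(R)\,dR$. ∎

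**Lemma 2** *Let $d>1/4$, and let $W=|\bar\mu'(t)|$ or $W=\nu$. For all real $u$,*
$$|E(We^{\mathrm iu\Lambda})|\le C\nu\{(1+|u|\zeta)^{-4/3}+N^{-2}\}.$$

**Proof:** We split off four Gaussian components of $X$ that affect neither $\bar\mu$ nor $\bar\mu'$.

Choose four disjoint closed intervals in $(0,1)$ on which $K'\ne0$, and let $Q_k$ be the union of the $k$th interval and its mirror image. Consider the even Lipschitz functions $h$ supported in $Q_k$ with $\int Kh=0$. On this linear space neither $\int Kx^2h$ nor $\int Kh^3$ vanishes identically, so there is an $h_k$ for which both are nonzero. By symmetry $\int K'h_k=0$. After adding $O(1/N)$ multiples of an even and an odd bump supported in $Q_k$, we have exactly

$$\sum_jK(x_j)h_k(x_j)=\sum_jK'(x_j)h_k(x_j)=0.\tag{8}$$

The Fourier transform $\hat h_k$ of the sequence $h_k(x_j)$ is $O(\min(N,1/|\omega|))$, so that $\int|\hat h_k|^2/f_X=O(\varepsilon^{-2})$. By the Cauchy–Schwarz inequality,
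$$\varepsilon^2\Big\{\sum c_jh_k(x_j)\Big\}^2\le C\operatorname{var}\sum c_jX_j\quad\text{for all real }c_j.$$
After multiplying the $h_k$ by a small constant, we may therefore write, within the window,

$$X_j=X_j^0+\varepsilon\sum_{k=1}^4A_kh_k(x_j),$$

where the $A_k$ are standard normal and $X^0,A_1,\dots,A_4$ are independent. By (8), $\bar\mu$, $\bar\mu'$ and $e_j$ depend only on $X^0$. Given $X^0$, $\Lambda$ is thus a constant plus $\sum_k\Lambda_k(A_k)$, where

$$\Lambda_k(z)=\sum_{x_j\in Q_k}w_j\,r\big(X_j^0+e_j+z\varepsilon h_k(x_j)\big).$$

The argument of $r$ equals $X_j+e_j+(z-A_k)\varepsilon h_k(x_j)$. By (4), w.o.p.

$$\Lambda_k'''(z)=\varepsilon^3\Big\{-\kappa\int Kh_k^3+o(1)\Big\}\quad\text{uniformly in }|z|\le L.\tag{9}$$

Put $D_k=\varepsilon^3+|\Lambda_k'(0)|$. Lemma 1 shows that, w.o.p. and up to a negligible term,
$$|E(e^{\mathrm iu\Lambda}\mid X^0)|\le C|u|^{-4/3}\prod_kD_k^{-1/3}.$$
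Since $\|W\|_3=O(\nu)$, Hölder's inequality reduces the lemma to the bound $E(\zeta/D_k)^2=O(1)$.

To prove it, expand $r'$ to second order around $X_j$. Using (4) and (6), we get

$$\varepsilon^{-1}\Lambda_k'(0)=-\frac\kappa2\beta^2\Big\{\int Kx^2h_k+o(1)\Big\}+\sum w_jh_k(x_j)r'(X_j)+R_k,\tag{10}$$

where $\|R_k\|_4=O(\varepsilon^2+\varepsilon|\beta|)$ and the $o(1)$ has a nonrandom bound. By (5) and $d>1/4$, the sum in (10) has $L^2$ norm $O(\varepsilon^2)$.

If $|\beta|\le\varepsilon$, then $\zeta/D_k\le4$. Otherwise $\zeta/D_k\le4(\beta/\varepsilon)^2$, and Markov's inequality gives $P(D_k<c\zeta)\le C(\varepsilon/\beta)^4$ for small $c$. In both cases $E(\zeta/D_k)^2=O(1)$. ∎

Fourier inversion gives

$$E\{W\sqrt N\varphi_s(\sqrt N\Lambda)\}=\frac1{2\pi}\int E(We^{\mathrm iu\Lambda})\,e^{-s^2u^2/(2N)}\,du.\tag{11}$$

It follows that, for every $d$ and for $s$ bounded away from zero,

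$$E\{(|\bar\mu'|+\nu)\sqrt N\varphi_s(\sqrt N\Lambda)\}\le CB(t).\tag{12}$$

Indeed, the bound $C\nu\sqrt N$ is trivial, and it suffices for $d\le1/4$ because then $\zeta=O(N^{-1/2})$. For $d>1/4$, Lemma 2 also gives the bound $C\nu/\zeta$.

### The intensity of intersections

Let $q(z)=\operatorname{sgn}z-\kappa z$ and $\tau^2=\int K^2\cdot E\operatorname{var}(q(Z_0)\mid X_0)>0$. Define

$$R_0(t)=\kappa|\bar\mu'(t)|\sqrt N\varphi_\tau(\sqrt N\Lambda(t)).$$

**Lemma 3** *We have $E(T_n\mid X)=\int_JR(t)\,dt$, where $E|R(t)-R_0(t)|=o(B(t))$ uniformly in $t\in J$.*

**Proof:** Let $m_i(t)$ be the kernel mean computed without $y_i$, and put
$$S_i(t)=\sum_{j\ne i}K_j\operatorname{sgn}(y_j-m_i(t)).$$
Almost surely the observations are distinct. Then $m(t)=M(t)=y_i$ holds if and only if $m_i(t)=y_i$ and $-K_i<S_i(t)\le K_i$. Neither $m_i$ nor $S_i$ involves $y_i$. Integrating over $y_i$ and applying the area formula to the Lipschitz function $m_i$, we obtain the asserted identity with

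$$R(t)=\sum_iE\big[\,|m_i'(t)|\,\varphi_\sigma(m_i(t)-\mu_i)\,1\{-K_i<S_i(t)\le K_i\}\ \big|\ X\big].\tag{13}$$

We next prove a local limit theorem for $S_i$, using band-limited test functions as in Stone (1965). Fix $\Omega\ge1$. Selberg's majorant and minorant of the indicator of $(-K_i,K_i]$ have Fourier transforms supported in $[-\Omega,\Omega]$, have integrals $2K_i\pm2\pi/\Omega$, and are bounded in modulus by $C_\Omega/(1+x^2)$ (Vaaler 1985). Let $F$ be either function. Its decay implies $|\hat F(v)-\hat F(0)|\le C_\Omega|v|^{1/2}$.

We work conditionally on $X$. The estimates below hold w.o.p. in $X$, for all $i$ in the window. For $\theta=\bar\mu+z/\sqrt N$ with $|z|\le L$, put

$$U_1(\theta)=N^{-1/2}\sum_{j\ne i}K_j(y_j-\theta),\qquad U_2(\theta)=N^{-1/2}\sum_{j\ne i}K_j\operatorname{sgn}(y_j-\theta),$$

and let $\chi_z(u,v)$ be their joint characteristic function. Since $K(1)=0$, there is a subinterval on which $0<c_\Omega\le K\le1/\Omega$. Apply the bound $C/|u|$ to two good indices in this subinterval, and (7) to the other good indices in it. For $|v|\le\Omega\sqrt N$ this gives

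$$|\chi_z(u,v)|\le\min(1,CN/u^2)\exp\{-c[\min(u^2,N)+v^2]\}.\tag{14}$$

The signed measure $E[F(\sqrt NU_2);U_1\in dx\mid X]$ has a density, obtained by integrating over the hyperplanes $U_1=x$. This density is continuous, because the discontinuities of the signs form a null set in each hyperplane. By (14) it is also given by Fourier inversion. As $m_i=\theta$ is equivalent to $U_1(\theta)=0$, we get

$$E\Big[F(S_i);|m_i-\bar\mu|\le\frac L{\sqrt N}\,\Big|\,X\Big]=\frac{\sum_{j\ne i}K_j}{4\pi^2N^{3/2}}\int_{-L}^L\iint\hat F\Big(\frac v{\sqrt N}\Big)\chi_z(u,v)\,du\,dv\,dz.$$

By (14), the region outside $|u|,|v|\le L$ makes a negligible contribution.

By (4) and (6), the vector $(U_1,U_2)$ has mean $(-z,\sqrt N\Lambda-\kappa z)+O(L\varepsilon^{1/2})$. Its covariance matrix is $\Gamma+O(\varepsilon^{1/2})$, where

$$\Gamma=\int K^2\cdot E\operatorname{cov}\{(Z_0,\operatorname{sgn}Z_0)\mid X_0\}$$

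is positive definite. The summands are independent with bounded third absolute central moments. For $|u|,|v|\le L$ we may therefore replace $\chi_z$ by the corresponding normal characteristic function, with error $O(L^3\varepsilon^{1/2})$.

The integral over $z\in\mathbb R$ of the centred normal density with covariance $\Gamma$, evaluated at $(-z,x-\kappa z)$, is $\varphi_\tau(x)$. The event $|m_i-\bar\mu|>L/\sqrt N$ has negligible probability. Hence

$$\sqrt N\,P(-K_i<S_i\le K_i\mid X)=\{2K_i+O(1/\Omega)\}\varphi_\tau(\sqrt N\Lambda)+O_\Omega(L^6\varepsilon^{1/2}).\tag{15}$$

If $\sqrt N|\Lambda|>L^2$, the probability in (15) is negligible. Indeed, by monotonicity $U_2(m_i)$ lies w.o.p. between the two values $U_2(\bar\mu\pm L/\sqrt N)$, and both are $\sqrt N\Lambda+O(L)$ by Hoeffding's inequality. Up to a negligible term, the last error in (15) can thus be replaced by $O_\Omega(L^8\varepsilon^{1/2})\,\varphi_{L^2}(\sqrt N\Lambda)$.

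For the other factors in (13) we have, w.o.p.,

$$m_i'=\bar\mu'+O\Big(\frac{L}{b\sqrt N}\Big)=\bar\mu'+o(\nu),\qquad\varphi_\sigma(m_i-\mu_i)=\varphi_\sigma(X_i)+O(\varepsilon^{1/2}),$$

and $\sum_i2K_i\varphi_\sigma(X_i)=N\{\kappa+O(\varepsilon L)\}$. By the Cauchy–Schwarz inequality, the exceptional events contribute a negligible multiple of $1/b$ to the expectations, and this is $o(B(t))$.

Inserting (15) into (13) and using (12), we obtain $E|R-R_0|\le\{C/\Omega+o(1)\}B(t)$, with $C$ independent of $\Omega$. Finally let $\Omega\to\infty$. ∎

### Proof of Theorems 1 and 2: expectations

By Lemma 3 it remains to evaluate $ER_0(t)$, which is $O(B(t))$ by (12). There are two situations.

*(a) The variable $\sqrt N\Lambda$ has a limit.* For $d<1/3$, the theorem of Breuer & Major (1983) shows that $\sqrt N\sum w_jr(X_j)$ is asymptotically normal with variance
$$\tau_1^2=\int K^2\ \sum_k\operatorname{cov}(r(X_0),r(X_k)).$$
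Here the weights are handled by approximating $K$ by step functions and using (5).

For multiple Wiener integrals with converging covariances, componentwise asymptotic normality implies joint asymptotic normality (Peccati & Tudor 2005). Truncating the Hermite expansion, we see that the sum is asymptotically independent of standardized linear forms in $X$. Sums and linear forms belonging to different fixed points $t$ are also asymptotically independent, since their windows are of order $n\gg N$ apart and their correlations tend to zero.

We have $r(X_0)=E(q(Z_0)\mid X_0)$ and $\operatorname{cov}(q(Z_0),q(Z_k))=\kappa^2\{\arcsin\gamma(k)-\gamma(k)\}$. Therefore

$$\tau^2+\tau_1^2=\kappa^2\sigma_0^2.\tag{16}$$

*(b) The scale of $\Lambda$ is larger.* Suppose that $N\zeta^2\to\infty$ and that $(|\bar\mu'|/\nu,\ \Lambda/(\kappa\zeta))$ converges in distribution to $(W_\infty,D_\infty)$. By Lemma 2, $E(W_\infty e^{\mathrm iuD_\infty})$ is integrable in $u$. By (11), Lemma 2 and dominated convergence,

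$$\frac\zeta\nu ER_0(t)\to\frac1{2\pi}\int E(W_\infty e^{\mathrm iuD_\infty})\,du.\tag{17}$$

*Theorem 1.* Let $t$, which may depend on $n$, satisfy $|\beta|/\varepsilon\to\infty$. Expand $r(X_j+e_j)$ to fourth order and use (4)–(6). The terms of orders one to four in $\Lambda$ are, respectively,

$$
\begin{aligned}
&O_P\big(|\beta|(\varepsilon^2+\sqrt{L/N})\big),\\
&-\tfrac\kappa2\beta^2\sum w_jx_j^2X_j+o_P(\beta^2\varepsilon),\\
&-\tfrac\kappa2\beta^2\big\{\tfrac12b^2g''(t)(I_4-I_2^2)-I_2\bar X\big\}+o_P(\beta^2\varepsilon),\\
&O_P(\beta^4\varepsilon).
\end{aligned}
$$

In the third line we used $\sum w_jx_j^3=O(1/N)$, and in the fourth $Er^{(4)}(X_0)=0$. The remainder is $O_P(|\beta|^5)=o_P(\beta^2\varepsilon)$. Thus

$$\Lambda=\sum w_jr(X_j)-\kappa\varepsilon^2g'(t)^2Y_n+o_P(\beta^2\varepsilon+N^{-1/2}),\tag{18}$$

where
$$Y_n=a(t)+\frac\ell{2\varepsilon}\sum w_j(x_j^2-I_2)X_j$$
is normal with mean $a(t)$ and variance tending to $\sigma_1^2$.

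Let $d\le1/4$ and fix $t$. If $g'(t)=0$, then $R_0(t)/\sqrt N\to0$ in $L^2$. Otherwise we apply (a), (16) and (18), noting that $\sqrt N\varepsilon^2$ tends to zero for $d<1/4$ and equals one for $d=1/4$. They show that $ER_0(t)/\sqrt N$ converges to $|g'(t)|\varphi_{\sigma_0}(0)$ for $d<1/4$, and to the integrand of part 2 for $d=1/4$. Dominated convergence gives the limits of $ET_n/\sqrt N$.

Let $d>1/4$ and put $\delta=\max(N^{1/4-d},N^{d/2-1/4})$. On the set where $|g'(t)|\ge L\delta$ we have

$$\nu\sim|g'(t)|,\qquad\zeta\sim\ell\varepsilon^2g'(t)^2,\qquad\zeta\ge cL^2\max(N^{-1/2},\varepsilon^3).$$

By (5), the first term of (18) is then $o_P(\zeta)$. Applying (17) along convergent sequences of points $t$, we obtain, uniformly on this set,

$$ER_0(t)\sim N^{1-2d}\,\frac{\varphi_{\sigma_1}(a(t))}{|g'(t)|}.$$

This proves part 3.

For part 4, the definition of $B$ gives $B(t)\le CN^{1-2d}/(|g'(t)|+\delta)$. The set where $|g'|<L\delta$ therefore contributes only $O(N^{1-2d}\log L)$. On its complement, each zero $t^*$ of $g'$ contributes asymptotically

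$$2N^{1-2d}\log(1/\delta)\,\frac{\varphi_{\sigma_1}(a(t^*))}{|g''(t^*)|}.$$

Part 4 follows, since $2\log(1/\delta)=\min(2d-\frac12,\frac12-d)\log N$.

*Theorem 2.* Now $\nu=\varepsilon/b$, $\zeta=\varepsilon^3$, and

$$\frac{\bar\mu'}\nu=-\frac1{N\varepsilon}\sum K'(x_j)X_j+o_P(1),\qquad\Lambda=\sum_{p=0}^3\frac{(-\bar X)^p}{p!}\sum_jw_jr^{(p)}(X_j)+O(\bar X^4).$$

For $d<1/3$, all terms of $\Lambda$ except the one with $p=0$ are $o_P(N^{-1/2})$. By (a) and (16),

$$\frac{ER_0(t)}{\nu\sqrt N}\to\sqrt{\frac{2V(K')}\pi}\cdot\frac1{\sqrt{2\pi}\,\sigma_0}.$$

Integration over $J$ gives the expectation in part 1.

For $d>1/3$, (5) allows us to replace $r^{(p)}(X_j)$ by its leading Hermite term. This is $-\kappa/(3-p)!$ times the monic Hermite polynomial of degree $3-p$ for the law of $X_j$. Since $X$ and $Z$ have the same covariances at nonzero lags, $(|\bar\mu'|/\nu,\Lambda/(\kappa\zeta))$ converges in distribution to $(|H'|,D)$. Now (17) gives part 2, provided that $c_*>0$.

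To see this, regard $\Lambda/\varepsilon^3$ as a function $\Psi$ of the variable $A_1$ in the proof of Lemma 2. The variables $\Psi'(0)$ and $\Psi''(0)$ are tight, by (10) and (4). By (9), $|\Psi'''|$ lies w.o.p. between two positive constants on $[-L,L]$. Since $\Psi(A_1)$ is tight, so is $\Psi(0)$.

Hence there are constants $c,C,C'>0$ such that, with probability at least $1/2$, $\Psi$ has a zero in $[-C,C]$, $|\Psi'|\le C'$ on $[-C-1,C+1]$, and $|\bar\mu'|\ge c\nu$. This event does not involve $A_1$. On it, $\sqrt N|\Lambda|\le1$ has conditional probability at least $c'/(\sqrt N\varepsilon^3)$. Thus $ER_0\ge c''\nu/\zeta$, and $c_*>0$.

### Proof of Theorems 1 and 2: convergence in $L^1$

Put $\vartheta=b$ in Theorem 1(1), (2), and $\vartheta=\varepsilon$ in Theorem 2(1). In all these cases the normalization is $\alpha_n=\sqrt N\vartheta/b$. Moreover $N\vartheta^2\ge N^{2d}$ for large $n$, and $bL^p\to0$ for every $p$.

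The variables $R_0(t)/\alpha_n$ are bounded in $L^4$, and by (a) they are asymptotically independent at distinct points. Hence $\operatorname{var}\int_JR_0=o(\alpha_n^2)$. By Lemma 3, $E(T_n\mid X)/\alpha_n$ converges in $L^1$ to the required constant. It remains to show that $E|T_n-E(T_n\mid X)|=o(\alpha_n)$.

Call a point $t$ *fast* if $|m'(t)|\ge\vartheta/(bL)$. At an intersection with $m(t)=y_i$ we have $m'=(1-w_i)m_i'$. The area formula and (15) therefore show that the expected number of intersections that are not fast is $O(\alpha_n/L)$.

Divide $J$ into $O(1/b)$ blocks of length at most $\eta_0b$, with $\eta_0$ a small constant. Let $T(I)$ be the number of fast intersections in the block $I$. Given $X$, the counts in blocks more than $2b$ apart are independent. It therefore suffices to prove

$$ET(I)^2\le CL^{11}N\vartheta^2,\tag{19}$$

for then the expected conditional variance of $\sum_IT(I)$ is $O(bL^{11}\alpha_n^2)$.

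*Reduction to a grid.* Cover $I$ by $O(N\vartheta)$ cells of length $b/(N\vartheta)$, with left end points $s_k$. Only $O(N)$ observations are involved, and maxima below are taken over these.

The total variation of $bm'$ over a cell is at most $C\max|y_j|/(N\vartheta)$. Between two fast solutions of $m(t)=y_i$, the variation of $bm'$ is at least $\vartheta/L$. So for each $i$, a cell contains at most $1+CL\max|y_j|/(N\vartheta^2)$ fast solutions. This number is bounded w.o.p., and the same bound shows that events of negligible probability can be ignored in (19).

The following statements hold w.o.p.:

- $m$ varies by $O(L/N)$ over each cell. This follows from Gaussian tail bounds for $m'$ at one point of each cell, together with the variation bound.
- Every interval of length $O(L/N)$ contains $O(L^2)$ of the observations. This is Chernoff's bound, since given $X$ they are independent with bounded densities.
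- At every $t=s_k$, we have $\sum K'(x_j)\operatorname{sgn}(y_j-m(t))=O(N\vartheta L)$. Indeed, $y_j-m(t)=Z_j+O(\vartheta L)$, so only $O(N\vartheta L)$ signs differ from $\operatorname{sgn}Z_j$. Also $\sum K'(x_j)\operatorname{sgn}Z_j=O(N\varepsilon L)$, by Hoeffding's inequality and (4).

Put $S(t)=\sum K_j\operatorname{sgn}(y_j-m(t))$. Within a cell, the change of $m$ alters $S$ by $O(L^2)$. The change of the weights alters it by $O(L)$, by the third statement and a first order expansion of $K$, whose total error is $O(1)$. At an intersection, $|S|\le\max K$. Hence, w.o.p.,

$$T(I)\le CL^2\sum_k1\{|S(s_k)|\le CL^2\}.\tag{20}$$

*A bound for pairs.* Let $s,t$ be grid points, put $\eta=|s-t|/b$, and condition on $X$. W.o.p., $m(s)$ and $m(t)-m(s)$ lie within $L/\sqrt N$ and $L\eta/\sqrt N$ of their conditional means. Rounding $m(s)$ and $m(t)$ to multiples of $1/N$ thus produces one of at most $CL^2\sqrt N(1+\eta\sqrt N)$ pairs $(\theta_1,\theta_2)$, from a list determined by $X$.

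If $|S(s)|,|S(t)|\le CL^2$, then w.o.p., for one of these pairs,

$$\sum K_j(s)(y_j-\theta_1)=O(1),\qquad\sum K_j(t)(y_j-\theta_2)=O(1),$$

$$\sum K_j(s)\operatorname{sgn}(y_j-\theta_1)=O(L^2),\qquad\sum K_j(t)\operatorname{sgn}(y_j-\theta_2)=O(L^2).$$

By the inequality of Esseen (1966), the probability that the vector of these four sums lies in a given unit cube is at most $C\int_{[-c,c]^4}|\chi|$. Here $\chi$ is its characteristic function and $c>0$ is any fixed small number.

To bound $\chi$, use the good indices with $x_j$ near $0$ and near a point $x^*\in(0,1)$ with $K'(x^*)\ne0$. The vectors $(K,K')$ at these two points are linearly independent. For small $\eta_0$ we therefore have, w.o.p.,

$$\sum_{j\text{ good}}\{u_1K_j(s)+u_2K_j(t)\}^2\ge cN\{(u_1+u_2)^2+\eta^2u_2^2\}\quad\text{for all }u_1,u_2.$$

By (7), applied to both pairs of frequencies, the integral of $|\chi|$ is at most $CN^{-1}(1+\eta\sqrt N)^{-2}$. Summing over $O(L^4)$ cubes and over the list of pairs gives

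$$P\big(|S(s)|,|S(t)|\le CL^2\big)\le\frac{CL^6}{\sqrt N(1+\eta\sqrt N)}.$$

This also holds for $s=t$. For $s=s_k$ and $t=s_l$ we have $\eta=|k-l|/(N\vartheta)$, so the sum of these bounds over $k$ and $l$ is $O(L^7N\vartheta^2)$. Together with (20), this proves (19) and completes the proof of both theorems. ∎
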